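# A Sharp $1-1/e$ Bound, and No Finite-Letter Formula, for Constrained Arbitrarily Varying Channels with Causal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the finite-alphabet arbitrarily varying channel under one input constraint and one state constraint, where the encoder learns the states causally. Pereg and Steinberg gave single-letter lower and upper bounds on its random code capacity. We ask how far these bounds can be improved.

First, we prove that the random code capacity is at least $1-1/e$ times their upper bound, and that no larger constant holds over all finite alphabets. The same is true of the deterministic code capacity under a non-symmetrizability condition. Their lower bound, in contrast, can fall short of the random code capacity by an arbitrarily large factor.

Second, we show that no finite-letter formula closes the gap. By a finite-letter formula we mean a function definable in the real exponential field, which includes every optimization of information measures over auxiliary alphabets of bounded size. For a channel with three inputs, two states and two outputs, we determine both capacities for a fixed state constraint and an interval of input constraints. The answer contains a non-elementary integral, and each finite-letter formula agrees with it at only finitely many points of the interval.

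# Introduction

In the arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian [5], a jammer chooses the sequence of channel states. Csiszár and Narayan [8, 9] treated the case where the user and the jammer have cost budgets, and found a single-letter formula for the random code capacity. Such a formula is also known when there are no budgets and the encoder has causal side information (SI) on the states [7, Problem 12.18]. It is based on Shannon strategies [24].

Pereg and Steinberg [18, 19] combined the two features, and obtained a pair of bounds. Their upper bound lets the encoder fit its spending to the state distribution, as if that distribution were announced in advance. Their lower bound requires a strategy distribution that is affordable against every admissible state distribution. The bounds meet when the input constraint is removed. For the general case, they are the best published bounds that we know of.

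The gap reflects a difficulty of timing. An encoder that spends its budget early may regret it when better states arrive, and one that waits may find that they never do. Similar difficulties appear in online learning with constraints [17], in prophet inequalities [23], and in one-way trading [11].

Our first result measures the resulting loss: the upper bound can be lowered by a factor arbitrarily close to $1-1/e$, and never by more. The proof gives a new lower bound for every channel, in which the encoder hedges against the largest value that the price of its input cost will reach. To turn this into a code, we use the forecasting approach to Blackwell's approachability [4], as applied in [17]. The channels that approach the constant are modeled on worst-case price sequences for one-way trading, whose minimax regret was found by Wang *et al.* [25]. A regret of $1/e$ also occurs in robust pricing [3].

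Our second result concerns the form that a tight bound could take, a question going back to Körner [16]. For channels with memory, uncomputability is known to rule out certain finite-letter characterizations [1, 6, 12]. Khan [15] ruled out globally analytic expressions for almost all one-bit MIMO channels, which leaves room for formulas containing an optimization. Our example is memoryless, and its capacity is explicit and analytic on the interval considered. The obstruction comes from Liouville's theory of integration, in the implicit form due to Risch [20] (see also [13]), together with Wilkie's theorem [26]. Formulas with auxiliary alphabets of unbounded size, such as that of [22], are outside the scope of this result.

Chapter 1 deals with the size of the gap, and Chapter 2 with finite-letter formulas. The proofs are in the appendices.

# Chapter 1. The Size of the Gap

## 1.1 Definitions and Previous Results

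### 1.1.1 Notation

Logarithms are natural, and rates are in nats. The set of distributions on a finite set $\mathcal S$ is $\mathcal P(\mathcal S)$. We write $h(\cdot)$ and $D(\cdot\|\cdot)$ for binary entropy and divergence, $a*b=a(1-b)+(1-a)b$, and $a_+=\max(a,0)$.

### 1.1.2 Channel Description

An AVC is a memoryless channel $W(y|x,s)$ with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$. The cost functions $\phi:\mathcal X\to[0,\infty)$ and $l:\mathcal S\to[0,\infty)$ have maxima $\phi_{\max}$ and $l_{\max}$. Their averages along a sequence are denoted by $\phi^n$ and $l^n$. As in [18], the constraints $\Omega$ and $\Lambda$ are positive, and $\phi(x_0)=l(s_0)=0$ for some $x_0,s_0$.

Let $\mathcal U$ be the set of Shannon strategies $u:\mathcal S\to\mathcal X$. For $q\in\mathcal P(\mathcal S)$, put
$$V(y|u,s)=W(y|u(s),s),\qquad V_q(y|u)=\sum_s q(s)V(y|u,s).$$
For $p\in\mathcal P(\mathcal U)$, let $I(p,q)$ be the mutual information across $V_q$ with input distribution $p$. It is concave in $p$ and convex in $q$. Define
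$$c(p,q)=\sum_{u,s}p(u)q(s)\phi(u(s)),\qquad l(q)=\sum_s q(s)l(s),\qquad \mathcal Q_\Lambda=\{q: l(q)\le\Lambda\}.$$
The point mass $p^\circ$ on the constant strategy $x_0$ satisfies $I(p^\circ,q)=c(p^\circ,q)=0$.

### 1.1.3 Coding and Capacity

A deterministic code of rate $R$ has $\lceil e^{nR}\rceil$ messages, encoding functions $x_i=f_i(m,s^i)$, and a decoder that observes $y^n$. A random code is a code selected by a random variable $\Gamma$, which is known at both terminals and independent of the states and of the uniform message $M$.

A state sequence is *admissible* if $l^n(s^n)\le\Lambda$. The input constraint requires $\mathbb E\,\phi^n(X^n)\le\Omega$ for every admissible sequence. A rate is achievable if there are such codes whose average probability of error tends to zero, uniformly over admissible sequences. The random code capacity is denoted by $\mathbb C^\star$, and the deterministic code capacity by $\mathbb C$.

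The input constraint may be imposed on each message, or on average over the messages. All our statements hold under either convention, since we prove achievability under the first and converses under the second.

### 1.1.4 Known Bounds

Let
$$\mathsf R_{\rm low}=\min_{q\in\mathcal Q_\Lambda}\ \max_{p:\ c(p,q')\le\Omega\ \forall q'\in\mathcal Q_\Lambda}I(p,q),\qquad
\mathsf R_{\rm up}=\min_{q\in\mathcal Q_\Lambda}\ \max_{p:\ c(p,q)\le\Omega}I(p,q).$$
In [18], these are written with an auxiliary variable and a map $\xi(u,s)$. Identifying $u$ with $\xi(u,\cdot)$ gives the form above.

**Theorem 1** [18, 19]. $\ \mathsf R_{\rm low}\le\mathbb C^\star\le\mathsf R_{\rm up}$.

**Definition 1.** The strategy channel $V$ is *symmetrizable* if some conditional distribution $J(s|u)$ satisfies
$$\sum_sV(y|u,s)J(s|u')=\sum_sV(y|u',s)J(s|u)\quad\text{for all }u,u',y.$$

**Theorem 2** [9]. If $V$ is non-symmetrizable, then its deterministic code capacity, without SI and without constraints, is positive.

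## 1.2 Results

### 1.2.1 A Criterion for Achievability

We divide the transmission into $T$ blocks, and let the strategy distribution depend on the state types of the blocks.

**Definition 2.** A *plan* is a sequence of maps $p_t=p_t(q_1,\dots,q_t)\in\mathcal P(\mathcal U)$, $1\le t\le T$, with arguments in $\mathcal P(\mathcal S)$. It is *strict* if $p_t$ does not depend on $q_t$. Given a plan and a sequence $q^T$, write
$$\bar I=\frac1T\sum_t I(p_t,q_t),\qquad \bar c=\frac1T\sum_t c(p_t,q_t),\qquad \bar l=\frac1T\sum_t l(q_t).$$

**Lemma 3.** Let $R_0>0$ and $\kappa\ge0$. Suppose that for every $T$, and every random vector $(\beta,q_1,\dots,q_T)$ with finitely many values in $[0,\infty)\times\mathcal P(\mathcal S)^T$, some plan satisfies
$$\mathbb E\big[\bar I-\beta(\bar c-\Omega)\big]\ \ge\ R_0-\kappa\,\mathbb E(\bar l-\Lambda)_+ . \tag{1}$$
Then $\mathbb C^\star\ge R_0$. If $V$ is non-symmetrizable, then also $\mathbb C\ge R_0$.

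Here $\beta$ acts as a price on the input cost. The plan may depend on the law of $(\beta,q^T)$, but it does not observe $\beta$. Lemma 3 is proved in Appendix A.1.

### 1.2.2 Lower Bound

For a price $b\ge0$, let
$$g(b)=\min_{q\in\mathcal Q_\Lambda}\ \max_{p}\ \big[I(p,q)-b\,c(p,q)\big],$$
and define
$$\mathsf R_{\rm pr}=\inf_{b\ge0}\Big[\,b\,\Omega+\int_0^1 g(b/v)\,dv\Big].$$

**Theorem 4.** Consider any AVC with causal SI, under constraints $\Omega,\Lambda>0$.

1) The random code capacity satisfies
$$\mathbb C^\star\ \ge\ \mathsf R_{\rm pr}\ \ge\ \Big(1-\frac1e\Big)\mathsf R_{\rm up}.$$

2) If $V$ is non-symmetrizable, the same bounds hold for $\mathbb C$.

The proof appears in Appendix A.2.

### 1.2.3 Optimality of the Constant

**Theorem 5.** Over all finite-alphabet AVCs, cost functions and constraints with $\mathsf R_{\rm up}>0$,
$$\inf\frac{\mathbb C^\star}{\mathsf R_{\rm up}}=1-\frac1e,\qquad\qquad \inf\frac{\mathsf R_{\rm low}}{\mathbb C^\star}=0 .$$
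Over those with non-symmetrizable $V$, we also have $\inf\mathbb C/\mathsf R_{\rm up}=1-1/e$.

Theorem 5 follows from Theorem 4, the inequality $\mathbb C\le\mathbb C^\star$, and the two examples below.

## 1.3 Examples

In both examples the input is a pair of bits $X=(X',A)$, with cost $\phi(X)=A$. Thus $X'$ carries data, and $A$ switches the power on.

**Example 1.** Fix $N\ge2$. Let $K=N^2$, and $\pi_j=(1-1/N)^{N-j}$ for $1\le j\le N$. There are $2N$ states, $(+,j)$ and $(-,j)$. Set
$$\Lambda=K^{2N},\qquad \Omega=\frac1{N\Lambda},\qquad l(+,j)=\Lambda-K^{2j},\qquad l(-,j)=\Lambda+K^{2j-1}.$$
The output is $Y=(S,X'\oplus Z)$. Given $S=s$ and $A=a$, the noise bit $Z$ is independent of $X'$ and has entropy $\ln2-\frac13\gamma_s(a)$, where
$$\gamma_{(+,j)}(a)=\Omega+\pi_ja,\qquad \gamma_{(-,j)}(a)=\Big(1-\pi_j+\frac1K\Big)\Omega .$$
This is possible since $0<\gamma_s(a)\le2<3\ln 2$.

State $(+,j)$ offers to exchange power for information at a rate proportional to $\pi_j$. In state $(-,j)$, power is useless. The costs are arranged so that the jammer can afford prolonged use of $(-,j)$ only if it also makes an offer at least as good as $\pi_j$. The encoder, however, cannot tell which offer will be the last.

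The strategy channel is non-symmetrizable, and
$$\mathsf R_{\rm up}\ge\frac\Omega3\Big(1-\frac2K\Big),\qquad
\mathbb C^\star\le\frac\Omega3\Big(1-\Big(1-\frac1N\Big)^N+\frac{N+1}K\Big). \tag{2}$$
The ratio of the second bound to the first tends to $1-1/e$ as $N\to\infty$.

**Example 2.** Let $\mathcal S=\{0,1\}$, $l(s)=s$, $\Lambda=1-\eta$ and $\Omega=\eta$, where $0<\eta<1$. The output is $(S,X')$ if $S=0$ and $A=1$. Otherwise, it is $S$ together with an independent fair bit. Then
$$\mathsf R_{\rm up}=\eta\ln2,\qquad \mathsf R_{\rm low}\le\eta^2\ln2. \tag{3}$$
By Theorem 4, $\mathsf R_{\rm low}/\mathbb C^\star\to0$ as $\eta\to0$.

Both examples are analyzed in Appendix A.3.

# Chapter 2. Finite-Letter Formulas

We now show that the capacity can lie beyond the reach of every expression of the kind used in Theorem 1, even for a binary state and a binary output.

## 2.1 Definitions and Previous Results

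### 2.1.1 Finite-Letter Formulas

Fix the channel, the cost functions and $\Lambda$, and regard the capacity as a function of $\Omega$.

**Definition 3.** A subset of $\mathbb R^d$ is *definable* if it is described by a finite expression built from real constants, $+$, $\times$, $\exp$, $=$, $<$, Boolean connectives, and quantifiers over real variables. A real function is definable, or a *finite-letter formula*, if its graph is definable.

A distribution on a fixed finite alphabet is a finite list of real variables. Entropies, mutual informations, divergences, expected costs and Markov conditions are definable in these variables. Suprema, infima and finite case distinctions preserve definability.

Hence Definition 3 covers any finite nesting of optimizations of information measures, with any fixed number of channel uses and auxiliary variables. The auxiliary alphabets must be bounded in size, but the bound may depend on the channel in any manner. In particular, $\mathsf R_{\rm low}$ and $\mathsf R_{\rm up}$ are finite-letter formulas. Integration and limits over the blocklength are not among the permitted operations.

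### 2.1.2 Results on Definability and Differentials

**Theorem 6** [10]. Allow in Definition 3, in addition, restrictions to compact intervals of functions that are analytic on a neighborhood of the interval. Every subset of $\mathbb R$ described in this way is a finite union of points and intervals.

**Theorem 7** [26], [14, Section 4]. Let $\Psi(y)$ be definable on an open interval. On some open subinterval there are analytic functions $x_1=\Psi,x_2,\dots,x_n$ of $y$ that solve a system
$$P_j(y,x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})=0,\qquad 1\le j\le n,$$
where the $P_j$ are real polynomials and the Jacobian of the system with respect to $(x_1,\dots,x_n)$ is nonsingular along the solution.

**Lemma 8** [21, Propositions 2 and 4]. Let $k\subseteq E$ be differential fields of characteristic zero, and let $\mathcal D$ be the $E$-vector space of Kähler differentials of $E$ over $k$.

1) There is an additive map $\partial:\mathcal D\to\mathcal D$ with $\partial(a\,db)=a'\,db+a\,d(b')$.

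2) Let $\gamma_1,\dots,\gamma_r\in k$ be linearly independent over $\mathbb Q$, and let $v\in E$, $u_j\in E\setminus\{0\}$. If $dv=\sum_j\gamma_j\,du_j/u_j$, then $v$ and all the $u_j$ are algebraic over $k$.

## 2.2 Results

Throughout this chapter and Appendix B, $\alpha=1/5$.

**Lemma 9.** Let $z(y)\in(\alpha,1)$ be analytic on an open subinterval of $(0,\frac12)$, and satisfy
$$D(\alpha\|z(y))=\ln2-h(y). \tag{4}$$
Then no antiderivative of $1/(z(y)-\alpha)$ is definable on any open subinterval.

Lemma 9 is proved in Appendix B.1. This integral arises in a capacity, which leads to the following theorem.

**Theorem 10.** There are an AVC with causal SI and $|\mathcal X|=3$, $|\mathcal S|=|\mathcal Y|=2$, a state constraint $\Lambda$, and an interval $\mathcal J$ of positive length, such that:

1) $\mathbb C=\mathbb C^\star$ for all $\Omega\in\mathcal J$.

2) Every finite-letter formula equals this capacity for at most finitely many $\Omega\in\mathcal J$.

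The proof appears in Appendix B.2, and uses the channel of Example 3. It follows that for any countable list of finite-letter formulas, such as the $k$-letter extensions of a bound for $k=1,2,\dots$, all of them are incorrect outside a countable subset of $\mathcal J$. The state and output alphabets are minimal, since one state gives Shannon's capacity–cost function and one output gives zero capacity.

## 2.3 Example

**Example 3.** Let $\mathcal X=\{0,1,2\}$ and $\mathcal S=\mathcal Y=\{0,1\}$, with $\phi(x)=\mathbb 1\{x=2\}$, $l(s)=s$ and $\Lambda=\frac12$. The channel is
$$Y=\mathbb 1\{X+S\ge2\}\oplus Z_S,\qquad Z_0\sim\text{Bernoulli}(0.2),\quad Z_1\sim\text{Bernoulli}(0.21).$$
Each state gives a binary symmetric channel. Sending a one costs a unit in state $0$, and is free in the slightly noisier state $1$.

Let $\Delta=0.01$ and $\varepsilon(\lambda)=\alpha+\Delta\lambda$. For $\lambda,\omega\in[0,1]$, define
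$$f(\lambda)=\ln2-h(\varepsilon(\lambda)),\qquad G(\omega)=h(\omega*\alpha)-h(\alpha),$$
$$\rho(\lambda)=f(\lambda)-\lambda f'(\lambda)=f(0)-D(\alpha\|\varepsilon(\lambda)).$$
The function $G$ is concave, and increases from $0$ to $f(0)$ on $[0,\frac12]$. Using its inverse on that interval, put
$$w(\lambda)=G^{-1}(\rho(\lambda)),\qquad w_*=G^{-1}(f(1)).$$

For $\frac58\le\mu\le1$, consider the input constraint
$$\Omega(\mu)=\Big(1-\frac1{2\mu}\Big)w(\mu)+\int_\mu^1\frac{w(\lambda)}{2\lambda^2}\,d\lambda+\frac{w_*}2 . \tag{5}$$
Under this constraint,
$$\mathbb C=\mathbb C^\star=R(\mu)\triangleq f(\mu)+\Big(\frac12-\mu\Big)f'(\mu). \tag{6}$$

The analysis is in Appendix B.3. To see where the integral comes from, suppose that the jammer keeps choosing state $0$. At any moment it may start spending its whole budget, so the encoder faces a continuum of deadlines for the information delivered so far. The cheapest way to meet them is a taut-string schedule, as in minimum-energy scheduling [27], and (5) is its cost.

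# Appendix A. The Size of the Gap: Proofs

The converse proofs in both appendices start from the following inequality. Suppose that a sequence of random codes achieves $R$, and that $S^n$ is independent of $(M,\Gamma)$ and admissible with probability tending to one. Fano's inequality gives $nR\le I(M;Y^n|\Gamma)+o(n)$. Since conditioning reduces entropy,
$$nR\le\sum_{i=1}^n\big[H(Y_i)-H(Y_i|M,\Gamma,S^{i-1},Y^{i-1})\big]+o(n). \tag{7}$$

## A.1 Proof of Lemma 3

Fix $0<R<R_0$. We first obtain a single strict plan that is good for all relevant type sequences, and then build a code from it.

### Forecasting

Fix $b_{\max}>0$ and $T$. Let $(\beta,q^T)$ take finitely many values, with $0\le\beta\le b_{\max}$ and $\bar l\le\Lambda+T^{-1/2}$ always. Define the forecasts $\hat q_t=\mathbb E[q_t|q^{t-1}]$, and apply the hypothesis to $(\beta,\hat q^T)$. The resulting $p_t(\hat q_1,\dots,\hat q_t)$ is a function of $q^{t-1}$, so it defines a strict plan for $q^T$.

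By convexity, $\mathbb E\,I(p_t,q_t)\ge\mathbb E\,I(p_t,\hat q_t)$. The sequences
$$c(p_t,q_t)-c(p_t,\hat q_t)\qquad\text{and}\qquad l(q_t)-l(\hat q_t)$$
are martingale differences, bounded by $\phi_{\max}$ and $l_{\max}$. Their averages over $t$ therefore have expected absolute values at most $\phi_{\max}/\sqrt T$ and $l_{\max}/\sqrt T$. Thus (1) shows that the strict plan, evaluated on $q^T$, satisfies
$$\mathbb E\big[\bar I-\beta(\bar c-\Omega)\big]\ge R_0-\eta,\qquad \eta=\frac{b_{\max}\phi_{\max}+\kappa(1+l_{\max})}{\sqrt T}. \tag{8}$$

### Minimax

For a block length $k$, let $\mathcal T_k$ be the set of sequences $q^T$ of types with denominator $k$ such that $\bar l\le\Lambda+T^{-1/2}$. Then $|\mathcal T_k|\le(k+1)^{T|\mathcal S|}$.

The strict plans on type sequences form a finite product of simplices. For each $(\beta,q^T)$, the quantity $\bar I-\beta(\bar c-\Omega)$ is concave and continuous in the plan. Inequality (8) applies to every distribution on $\{0,b_{\max}\}\times\mathcal T_k$. By the minimax theorem, a single strict plan satisfies $\bar I-\beta(\bar c-\Omega)\ge R_0-\eta$ on this entire set. If $\eta\le R_0$, the two values of $\beta$ give
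$$\bar I\ge R_0-\eta,\qquad \bar c\le\Omega+\frac{\ln|\mathcal Y|}{b_{\max}}\qquad\text{for all }q^T\in\mathcal T_k.$$

Replace $p_t$ by $(1-\gamma)p_t+\gamma p^\circ$. This multiplies $\bar c$ by $1-\gamma$ and, by concavity, retains at least that fraction of $\bar I$. Choose $\gamma$ small, then $b_{\max}$ large, and then $T$ large. We obtain a number $0<\delta\le\frac12T^{-1/2}$ such that, for every $k$, some strict plan satisfies
$$\bar I\ge R+3\delta,\qquad \bar c\le\Omega-2\delta\qquad\text{for all }q^T\in\mathcal T_k. \tag{9}$$

### Random Codes

Let $k=\lfloor n/T\rfloor$. The last $n-kT$ inputs are $x_0$, and their outputs are ignored.

*Codebook Generation:* For each message, each block $t$ and each history of types $q^{t-1}$, draw an independent word in $\mathcal U^k$, i.i.d. according to $p_t(q^{t-1})$. This codebook is the common randomness.

*Encoding:* In block $t$, take the word that corresponds to the message and to the state types of the previous blocks, and send $x_i=u_i(s_i)$. If a letter would bring the total cost above $n(\Omega-\delta)$, send $x_0$ instead. Thus $\phi^n(x^n)\le\Omega-\delta$ for every codebook, message and state sequence.

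*Decoding:* Let
$$\imath_{p,q}(u,y)=\ln\frac{V_q(y|u)}{\sum_{u'}p(u')V_q(y|u')},$$
with value $-\infty$ if the numerator or the denominator vanishes. A message $m$ and a sequence $q^T\in\mathcal T_k$ determine $T$ words. Their *score* is the sum of $\imath_{p_t,q_t}(u_i,y_i)$ over all blocks $t$ and all positions $i$ in the block. The decoder looks for a unique $m$ whose score exceeds $n(R+\delta)$ for some $q^T\in\mathcal T_k$.

*Analysis of Probability of Error:* Fix $s^n$ with $l^n(s^n)\le\Lambda+\delta$. For large $n$, its sequence of block types $q^T$ lies in $\mathcal T_k$. The scheduled letters have independent bounded costs, with total mean at most $n(\Omega-2\delta)$. By Chebyshev's inequality, a replacement by $x_0$ occurs with probability $O(1/n)$. We may therefore analyze the scheme without replacements.

For the transmitted message, the pairs $(U_i,Y_i)$ are independent. The average of their laws over block $t$ is $p_t(u)V_{q_t}(y|u)$. Hence the score at the true $q^T$ has mean $kT\bar I\ge n(R+2\delta)$ for large $n$. Its variance is at most $4n|\mathcal Y|$, because $x\ln^2x\le1$ on $[0,1]$ implies $\mathbb E\,\imath_{p,q}^2\le4|\mathcal Y|$ under the law $pV_q$. So this score misses the threshold with probability $O(1/n)$.

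The words of any other message are independent of $Y^n$. For each candidate type sequence, the exponential of their score has conditional mean at most one given $Y^n$. By Markov's inequality and the union bound, some incorrect message passes the threshold with probability at most $|\mathcal T_k|e^{-n\delta}$.

The error probability is thus at most some $\epsilon_n\to0$, uniformly over $l^n(s^n)\le\Lambda+\delta$. This proves $\mathbb C^\star\ge R_0$.

### Deterministic Codes

We apply Ahlswede's Elimination Technique [2]. Draw $n^2$ independent codes from the ensemble above. For a fixed $s^n$ with $l^n(s^n)\le\Lambda+\delta$, Hoeffding's inequality shows that their mean error exceeds $\epsilon_n+n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$. There are at most $|\mathcal S|^n$ such sequences, so some collection of $n^2$ codes is good for all of them.

If $V$ is non-symmetrizable, Theorem 2 gives a deterministic code of length $\nu=\lceil\sqrt n\,\rceil$ and positive rate, whose average error vanishes uniformly over all state sequences. By discarding at most half of its messages, we may assume that their number is a multiple of $n^2$.

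Use this code as a prefix that carries a first part of the message. The residue of that part modulo $n^2$ is uniform, and it selects the code for the second part. For large $n$, every codeword has total cost at most $\nu\phi_{\max}+n(\Omega-\delta)\le(n+\nu)\Omega$. An admissible sequence of length $n+\nu$ has average cost at most $\Lambda+\delta$ on its last $n$ letters. Hence the average error vanishes, and $\mathbb C\ge R_0$. ∎

## A.2 Proof of Theorem 4

The function $g$ is nonincreasing, and the choice $p=p^\circ$ shows that it is nonnegative.

### A Strategy for Each Price

Fix $b\ge0$. The function $q\mapsto\max_p[I(p,q)-b\,c(p,q)]$ is convex, and $l(s_0)=0<\Lambda$. By Lagrange duality, there is $\kappa_b\ge0$ such that
$$g(b)=\min_{q\in\mathcal P(\mathcal S)}\max_p\big[I(p,q)-b\,c(p,q)+\kappa_b(l(q)-\Lambda)\big].$$
Taking $q$ to be the point mass at $s_0$ gives $\kappa_b\le\kappa\triangleq\ln|\mathcal Y|/\Lambda$. By the minimax theorem, there is $p^b\in\mathcal P(\mathcal U)$ with
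$$I(p^b,q)-b\,c(p^b,q)\ \ge\ g(b)-\kappa_b\,(l(q)-\Lambda)\qquad\text{for all }q\in\mathcal P(\mathcal S). \tag{10}$$

### The Plan

Let $(\beta,q^T)$ be as in Lemma 3. Define
$$b=B_0=\mathbb E\beta,\qquad B_t=\mathbb E[\beta\,|\,q^t],\qquad B^*=\max_{0\le t\le T}B_t .$$
The maximum $B^*$ takes finitely many values, and is not known at time $t$. We average over it, setting
$$p_t=\mathbb E\big[\,p^{B^*}\,\big|\,q^t\,\big].$$
Using concavity in $p$, then $B_t\le B^*$ and $c\ge0$, and finally (10), we get
$$\begin{aligned}
I(p_t,q_t)-B_t\,c(p_t,q_t)
&\ge\mathbb E\big[I(p^{B^*},q_t)-B_t\,c(p^{B^*},q_t)\,\big|\,q^t\big]\\
&\ge\mathbb E\big[I(p^{B^*},q_t)-B^*c(p^{B^*},q_t)\,\big|\,q^t\big]\\
&\ge\mathbb E\big[g(B^*)-\kappa_{B^*}(l(q_t)-\Lambda)\,\big|\,q^t\big].
\end{aligned}$$
Since $c(p_t,q_t)$ is a function of $q^t$, we have $\mathbb E[\beta\,c(p_t,q_t)]=\mathbb E[B_t\,c(p_t,q_t)]$. The multiplier $\kappa_{B^*}$ is the same random variable for every $t$. Taking expectations and averaging over $t$ therefore yields
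$$\mathbb E\big[\bar I-\beta(\bar c-\Omega)\big]\ \ge\ b\,\Omega+\mathbb E\,g(B^*)-\kappa\,\mathbb E(\bar l-\Lambda)_+ .$$

The process $B_t$ is a nonnegative martingale, so Doob's inequality gives $\Pr(B^*\ge x)\le b/x$ for $x>0$. Thus $B^*$ is stochastically dominated by $b/v$, with $v$ uniform on $(0,1)$. As $g$ is nonincreasing,
$$\mathbb E\,g(B^*)\ge\int_0^1g(b/v)\,dv .$$
Hence (1) holds with $R_0=\mathsf R_{\rm pr}$. Lemma 3 gives $\mathbb C^\star\ge\mathsf R_{\rm pr}$, and $\mathbb C\ge\mathsf R_{\rm pr}$ if $V$ is non-symmetrizable. (If $\mathsf R_{\rm pr}=0$, these are trivial.)

### Comparison with the Upper Bound

For each $q\in\mathcal Q_\Lambda$, some $p$ has $I(p,q)\ge\mathsf R_{\rm up}$ and $c(p,q)\le\Omega$. So $g(b)\ge\mathsf R_{\rm up}-b\,\Omega$. Together with $g\ge0$, this gives
$$\int_0^1g(b/v)\,dv\ \ge\ \int_{1/e}^1\Big(\mathsf R_{\rm up}-\frac{b\,\Omega}v\Big)dv=\Big(1-\frac1e\Big)\mathsf R_{\rm up}-b\,\Omega$$
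for every $b\ge0$. Therefore $\mathsf R_{\rm pr}\ge(1-1/e)\mathsf R_{\rm up}$. ∎

## A.3 Analysis of Examples 1 and 2

### Example 1

*Non-symmetrizability.* Consider the constant strategies $u=(0,0)$ and $u'=(1,0)$. Since the output contains $S$, a symmetrizing $J$ must have $J(\cdot|u)=J(\cdot|u')$. Any state in their support would then have crossover probability $\frac12$ at $A=0$. This contradicts $\gamma_s(0)>0$.

*Lower bound on $\mathsf R_{\rm up}$.* Fix $q\in\mathcal Q_\Lambda$, and let $j$ be the largest index with $q(+,j)\ge\Omega$. If there is none, put $j=0$ and $\pi_0=0$. The state constraint gives
$$\sum_iq(-,i)K^{2i-1}\le\sum_iq(+,i)K^{2i}\le K^{2j}+N\Omega\Lambda\le2K^{2j}.$$
Hence the states $(-,i)$ with $i>j$ have total probability at most $2/K$. Every other state has $\gamma_s(0)\ge(1-\pi_j)\Omega$.

Choose a random strategy in which $X'$ is a fair bit that does not depend on the state. Independently, if $j\ge1$, set $A=1$ in state $(+,j)$ with probability $\Omega/q(+,j)$. In all other cases set $A=0$. The cost is at most $\Omega$, and
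$$3I(p,q)=\mathbb E\,\gamma_S(A)\ge\pi_j\Omega+\Big(1-\frac2K\Big)(1-\pi_j)\Omega\ge\Big(1-\frac2K\Big)\Omega .$$

*Upper bound on $\mathbb C^\star$.* Let $n$ be a multiple of $K$. For $1\le j\le N$, consider the state sequence that begins with runs of $(+,1),\dots,(+,j)$, each of length $n/K$, and then stays at $(-,j)$. It is admissible, since
$$\sum_i\big(l(s_i)-\Lambda\big)\le-\frac nK K^{2j}+nK^{2j-1}=0.$$

Let $n\Omega e_i$ be the expected input cost spent during the run of $(+,i)$. By causality, this number is the same for all the sequences with $j\ge i$. The input constraint for $j=N$ gives $\sum_ie_i\le1$. For a fixed state sequence, the $i$th term of (7) is at most $\frac13\mathbb E\,\gamma_{s_i}(A_i)$. Thus an achievable rate satisfies
$$\frac{3R}\Omega\le\sum_{i\le j}\pi_ie_i+1-\pi_j+\frac{N+1}K+o(1),\qquad 1\le j\le N. \tag{11}$$

Take the weights $m_j=\pi_1(1/\pi_j-1/\pi_{j+1})$ for $j<N$, and $m_N=\pi_1$. They are positive, and satisfy
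$$\sum_{j\ge i}m_j=\frac{\pi_1}{\pi_i},\qquad \sum_jm_j\pi_j=\pi_1\Big(1+\frac{N-1}N\Big).$$
In particular, they sum to one. Averaging (11) with these weights gives
$$\frac{3R}\Omega\le\pi_1\sum_ie_i+1-\pi_1\Big(1+\frac{N-1}N\Big)+\frac{N+1}K+o(1).$$
Since $\sum_ie_i\le1$ and $\pi_1(N-1)/N=(1-1/N)^N$, this proves (2). ∎

### Example 2

Let $a$ be the probability under $p$ that the strategy sets $A=1$ in state $0$. Then
$$I(p,q)\le q(0)\,a\ln2,\qquad c(p,q)\ge q(0)\,a.$$
Both are equalities if $X'$ is an independent fair bit and $A=0$ in state $1$. Every $q\in\mathcal Q_\Lambda$ has $q(0)\ge\eta$, so the choice $a=\eta/q(0)$ gives $\mathsf R_{\rm up}=\eta\ln2$.

In $\mathsf R_{\rm low}$, the constraint at $q'(0)=1$ forces $a\le\eta$. Taking $q(0)=\eta$ completes the proof of (3). ∎

# Appendix B. Finite-Letter Formulas: Proofs

## B.1 Proof of Lemma 9

Primes denote derivatives with respect to $y$. Let $L=h'(y)=\ln\frac{1-y}y$. Differentiating (4) gives
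$$z'=L\,\frac{z(z-1)}{z-\alpha}. \tag{12}$$
Let $\mathbb K$ be the field generated by $y$ and $L$ over the complex numbers, and let $k=\mathbb K(z)$. Both are closed under differentiation. Suppose that $\Psi$ is definable on an interval, with $\Psi'=1/(z-\alpha)$.

### Reduction to Liouville's Form

This step is the principle of Risch [20]. We include a proof, following the method of [21].

Take $x_1=\Psi,\dots,x_n$ from Theorem 7, and work with meromorphic germs at a point of the subinterval. Let $E$ be generated over $k$ by the $x_i$ and $e^{x_i}$. Differentiating the system and inverting its Jacobian shows that $E$ is closed under differentiation.

In the space $\mathcal D$ of Lemma 8, put
$$\vartheta_i=\frac{d(e^{x_i})}{e^{x_i}}-dx_i .$$
Apply $d$ to the system. Since $dy=0$ and the Jacobian is invertible, each $dx_i$ is an $E$-linear combination of the $\vartheta_j$. Write $d\Psi=\sum_ic_i\vartheta_i$, using a linearly independent subfamily.

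Direct computation gives $\partial\vartheta_i=0$. Also, $\partial(d\Psi)=d(\Psi')=0$, because $\Psi'\in k$. Hence $\sum_ic_i'\vartheta_i=0$, and the $c_i$ are complex constants.

Choose constants $\gamma_j$, linearly independent over $\mathbb Q$, such that $c_i=\sum_jn_{ij}\gamma_j$ with integers $n_{ij}$. Set
$$u_j=\prod_i(e^{x_i})^{n_{ij}},\qquad v=\Psi+\sum_ic_ix_i .$$
Then $dv=\sum_j\gamma_j\,du_j/u_j$. By Lemma 8, $v$ and the $u_j$ lie in a finite extension of $k$. Furthermore,
$$\Psi'=v'-\sum_j\gamma_j\frac{u_j'}{u_j}.$$
Take the trace to $k$ and divide by the degree. The trace commutes with differentiation, and the trace of $u'/u$ is the logarithmic derivative of the norm of $u$. So an identity of the same form holds with $v,u_j\in k$.

### Two Facts about $\mathbb K$

Let $\overline{\mathbb K}$ be the algebraic closure of $\mathbb K$, inside an algebraic closure of $E$. The derivation extends to it uniquely.

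(a) *For rational $r\ne0$, the equation $b'=rLb$ has no nonzero solution in $\overline{\mathbb K}$.*

Taking the norm would give a nonzero solution in $\mathbb K$, with $r$ replaced by a nonzero multiple. Now $L$ is transcendental over the rational functions of $y$, and $L'$ is rational in $y$. Differentiation therefore does not raise the degree of a polynomial in $L$. So $b'/b$ has degree at most zero in $L$, and cannot equal $rL$.

(b) *The only solutions $a\in\overline{\mathbb K}$ of $(a-\alpha)a'=La(a-1)$ are $0$ and $1$.*

Indeed, since $\alpha=1/5$, the element $b=a(1-a)^4$ satisfies
$$b'=-5(1-a)^3(a-\alpha)a'=5Lb.$$
Hence $b=0$, by (a).

By (12) and (b), $z$ is transcendental over $\overline{\mathbb K}$. Factoring the $u_j$ as rational functions of $z$, we obtain
$$\frac1{z-\alpha}=v'+v_0+\sum_ac_a\frac{z'-a'}{z-a}. \tag{13}$$
Here $v\in\overline{\mathbb K}(z)$ and $v_0\in\overline{\mathbb K}$, the sum is over finitely many distinct $a\in\overline{\mathbb K}$, and the $c_a$ are complex constants.

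### Comparison of Poles

We regard (13) as an identity of rational functions of $z$, with $z'$ given by (12).

*At $a\notin\{0,1,\alpha\}$.* By (b), $z'-a'$ is regular and nonzero at $z=a$. A pole of $v$ of order $m\ge1$ would give $v'$ a pole of order $m+1$, whereas the other terms have at most simple poles. So $v$ and $v'$ are regular at $a$, and it follows that $c_a=0$.

*At $\alpha$.* Here $z'$ has a simple pole. A pole of $v$ of order $m\ge1$ would give $v'$ a pole of order $m+2$, whereas the other terms have order at most two. So $v$ is regular, and $v'$ has at most a simple pole. The term with coefficient $c_\alpha$ is then the only possible double pole, so $c_\alpha=0$.

Equation (13) now reads
$$\frac1{z-\alpha}=v'+v_0+L\,\frac{c_0(z-1)+c_1z}{z-\alpha}. \tag{14}$$

*At $0$, $1$ and $\infty$.* By (14), $v'$ is regular at these points. Use the local parameters $\tau=z$, $z-1$ and $1/z$. By (12), $\tau'/\tau$ is regular with value $rL$, where $r=5$, $\frac54$ and $-1$, respectively. If $v$ had a pole with leading term $b\tau^{-m}$, the coefficient of $\tau^{-m}$ in $v'$ would be $b'-mrLb$. This is nonzero by (a), so there is no such pole.

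Thus $v$ has no poles, and $v,v'\in\overline{\mathbb K}$. Comparing residues at $z=\alpha$ in (14) gives
$$1=L\,\big(c_0(\alpha-1)+c_1\alpha\big).$$
This is impossible, as $L$ is not constant. ∎

## B.2 Proof of Theorem 10

Take the channel of Example 3. We have $\rho'(\mu)=-\mu f''(\mu)<0$ and $0<w(\mu)<\frac12$, so $w$ is analytic with $w'<0$. The expressions (5) and (6) are analytic on a neighborhood of $[\frac58,1]$, and
$$\Omega'(\mu)=\Big(1-\frac1{2\mu}\Big)w'(\mu)<0,\qquad R'(\mu)=\Big(\frac12-\mu\Big)f''(\mu)<0. \tag{15}$$
Let $\mathcal J=[\Omega(1),\Omega(\frac58)]$. Part 1 is contained in (6).

On $\mathcal J$, the capacity is strictly increasing, and is the restriction of a function analytic near $\mathcal J$. Suppose that a finite-letter formula agrees with it at infinitely many points of $\mathcal J$. By Theorem 6, they agree on an interval, so the capacity and its inverse are definable there. Since $R(\mu)$ is definable, so is $\Omega(\mu)$, on some interval of values of $\mu$.

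The function $y=w(\mu)*\alpha=\alpha+\frac35w(\mu)$ is definable and analytic, with nonzero derivative. Take $y$ as the independent variable, and put $z=\varepsilon(\mu)$. The equation $G(w(\mu))=\rho(\mu)$ is precisely (4). Since $\mu=(z-\alpha)/\Delta$, (15) gives
$$\frac{d\Omega}{dy}=\frac53\Big(1-\frac\Delta{2(z-\alpha)}\Big).$$
Therefore $\frac2\Delta\big(y-\frac35\Omega\big)$ is a definable antiderivative of $1/(z-\alpha)$. This contradicts Lemma 9. ∎

## B.3 Analysis of Example 3

Fix $\mu\in[\frac58,1]$ and $\Omega=\Omega(\mu)$. Extend $f$ by $f(\lambda)=f(1)$ for $\lambda>1$. The extension is convex and nonincreasing, and is Lipschitz with constant $\Delta\ln4<1$. Define
$$F(t)=(1-t)\,f\Big(\frac1{2(1-t)}\Big)\quad\text{for }0\le t<1,\qquad F(1)=0 .$$
This represents the information that can still be sent after time $t$, if the jammer has saved its whole budget until then. Taking right derivatives, $-F'(t)$ equals $\rho\big(\frac1{2(1-t)}\big)$ for $t<\frac12$, and $f(1)$ for $t\ge\frac12$. It is nonincreasing.

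Let $t_0=1-\frac1{2\mu}$. On $[0,1)$, define the rate and power schedules
$$r(t)=\begin{cases}\rho(\mu),&t<t_0,\\-F'(t),&t\ge t_0,\end{cases}\qquad\qquad \omega^*(t)=G^{-1}(r(t)).$$
The function $\omega^*$ is nonincreasing, with values in $[w_*,w(\mu)]$. The substitution $t=1-\frac1{2\lambda}$ shows that $\int_0^1\omega^*=\Omega$.

The function $\int_0^tr+F(t)$ is nonincreasing on $[0,t_0]$ and constant on $[t_0,1]$. Its value at $t_0$ is $R(\mu)$. Hence
$$\int_0^tr+F(t)\ge R(\mu)\quad\text{for }0\le t\le1,\qquad\text{with equality for }t\ge t_0. \tag{16}$$

### Upper Bound

Suppose that random codes achieve $R$. Let $\omega_i=\Pr(X_i=2)$ under the all-zero state sequence, and put $\omega^{(n)}(t)=\omega_{\lceil nt\rceil}$. The input constraint gives $\int_0^1\omega^{(n)}\le\Omega$.

Fix $t<1$ and $0\le\lambda<\min\big(1,\frac1{2(1-t)}\big)$. Let the first $\lfloor nt\rfloor$ states be zero, and the rest i.i.d. Bernoulli$(\lambda)$. This sequence is admissible with probability tending to one.

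For $i\le nt$, causality implies that the $i$th term of (7) equals $G(\omega_i)$. For $i>nt$, the probability of $Y_i=1$ given $(M,\Gamma,S^{i-1},Y^{i-1})$ lies in $[\varepsilon(\lambda),1-\varepsilon(\lambda)]$, so the term is at most $f(\lambda)$. Letting $n\to\infty$, and then raising $\lambda$ to its limit, gives
$$\liminf_{n\to\infty}\int_0^tG(\omega^{(n)})\ge R-F(t).$$
The all-zero sequence gives the same inequality at $t=1$. By (16),
$$\liminf_{n\to\infty}\int_0^t\big[G(\omega^{(n)})-G(\omega^*)\big]\ge R-R(\mu),\qquad t_0\le t\le1. \tag{17}$$

Let $a(t)=1/G'(\omega^*(t))$. This function is positive, bounded, right-continuous and nonincreasing, and it is constant on $[0,t_0)$. Thus $a(t)=\chi((t,1])$ for a positive measure $\chi$ on $[t_0,1]$, of total mass $a(0)$. Integrate (17) against $\chi$. Fatou's lemma, Fubini's theorem and the concavity of $G$ give
$$a(0)\big(R-R(\mu)\big)\le\liminf_{n\to\infty}\int_0^1a\,\big[G(\omega^{(n)})-G(\omega^*)\big]\le\liminf_{n\to\infty}\int_0^1\big(\omega^{(n)}-\omega^*\big)\le0 .$$
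Hence $\mathbb C^\star\le R(\mu)$.

### Lower Bound

*Preliminary estimates.* Let $d(\omega)=f(0)-G(\omega)=\ln2-h(\omega*\alpha)$. By Pinsker's inequality,
$$d(\tfrac13)=\ln2-h(\tfrac25)\ge0.02>\Delta\ln4\ge f(0)-f(1).$$
Therefore $w_*\ge\frac13$. For $\omega\le w(\mu)$, Pinsker's inequality also gives
$$d(\omega)\ge D(\alpha\|\varepsilon(\mu))\ge2\mu^2\Delta^2\ge\tfrac{25}{32}\Delta^2 .$$
On $[0,\frac12]$ we have $f''\le\frac{25}4\Delta^2$. So the error of linear interpolation of $f$ between $0$ and $\frac12$, at the point $\theta/2$, is at most $\frac{25}{32}\Delta^2\theta(1-\theta)$. Hence, for $0\le\theta\le1$ and $\omega\le w(\mu)$,
$$f(\theta/2)\ge(1-\theta)f(0)+\theta f(\tfrac12)-\theta(1-\theta)\,d(\omega). \tag{18}$$
Finally, $d(\omega)$ is a power series in $(\frac12-\omega)^2$ with nonnegative coefficients and no constant term. Consequently,
$$d\big((1-\theta)\omega+\theta/2\big)\le(1-\theta)^2d(\omega). \tag{19}$$

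*The plan.* Index the blocks by $j$, and put
$$\lambda_j=q_j(1),\qquad \theta_j=\min(2\lambda_j,1),\qquad \sigma_j=\frac1T\sum_{i\le j}(1-\theta_i).$$
The number $\sigma_j$ is a clock that slows down when the jammer spends its budget. Let $\omega_j$ be the mean of $\omega^*$ over $[\sigma_{j-1},\sigma_j]$, or $w_*$ if this interval is a point. Define
$$\tilde\omega_j=(1-\theta_j)\omega_j+\theta_j/2 .$$
Under $p_j$, draw a bit $X'\sim\text{Bernoulli}(\tilde\omega_j)$, and use the strategy $u(0)=2X'$, $u(1)=X'$. The channel from $X'$ to $Y$ is then binary symmetric, with crossover probability $\varepsilon(\lambda_j)$.

*Cost.* Since $\lambda_j\ge\theta_j/2$ and $\tilde\omega_j\ge w_*\ge\frac13$,
$$c(p_j,q_j)=(1-\lambda_j)\tilde\omega_j\le\tilde\omega_j-\frac{\theta_j}6\le(1-\theta_j)\omega_j+\theta_jw_* .$$
Writing $\sigma=\sigma_T$, we get
$$\bar c\le\int_0^\sigma\omega^*+(1-\sigma)w_*\le\Omega .$$

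*Rate.* Since $\alpha\le\varepsilon(\lambda_j)<\frac12$,
$$I(p_j,q_j)=h\big(\tilde\omega_j*\varepsilon(\lambda_j)\big)-h\big(\varepsilon(\lambda_j)\big)\ge f(\lambda_j)-d(\tilde\omega_j).$$
We claim that
$$I(p_j,q_j)\ge(1-\theta_j)G(\omega_j)+\theta_jf(\lambda_j/\theta_j),$$
where, here and below, a term with zero weight is omitted. If $\theta_j=1$, this holds because $d(\frac12)=0$. Otherwise $\lambda_j=\theta_j/2$, and it follows from (18) and (19).

Average over $j$, using the concavity of $G$ and the convexity of $f$. Then use the monotonicity and Lipschitz bound of $f$, and (16):
$$\begin{aligned}
\bar I&\ge\int_0^\sigma r+(1-\sigma)f\Big(\frac{\bar l}{1-\sigma}\Big)\\
&\ge\int_0^\sigma r+F(\sigma)-\big(\bar l-\tfrac12\big)_+\\
&\ge R(\mu)-\big(\bar l-\tfrac12\big)_+ .
\end{aligned}$$
The cost and rate bounds hold for every $q^T$. Hence (1) holds with $R_0=R(\mu)$ and $\kappa=1$.

In both states, the constant strategy $0$ gives $\Pr(Y=1)\le0.21$, and the constant strategy $2$ gives $\Pr(Y=1)\ge0.79$. So $V$ is non-symmetrizable, and Lemma 3 yields $\mathbb C\ge R(\mu)$. Together with $\mathbb C\le\mathbb C^\star\le R(\mu)$, this proves (6). ∎
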